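# A single reduction for the Quadratic Assignment Problem over exponential neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deĭneko and Woeginger proved that the Quadratic Assignment Problem (QAP) is NP-hard over each of the neighborhoods TWIN, ASSIGN, PYRAMID, PYRAMID-CV, TWISTED and JORDAN. Their proof uses five constructions and starts from three different hard problems. We replace all of them by one reduction from INDEPENDENT SET, which needs neither gadgets nor large numbers. It shows that all six problems remain NP-hard for symmetric 0-1 matrices. The same reduction, combined with the Sauer–Shelah lemma, shows that unless NP ⊆ P/poly, the QAP cannot be solved in polynomial time over any neighborhood that has size at least $2^{n^\varepsilon}$ for a fixed $\varepsilon>0$ and all large $n$.

**Key words.** Quadratic Assignment Problem – exponential neighborhood – local search – NP-hardness – shattered set

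## 1. Introduction

Let $S_n$ be the set of permutations of $\{1,\dots,n\}$. An instance of the *Quadratic Assignment Problem* (QAP) consists of two $n\times n$ matrices $A=(a_{ij})$ and $B=(b_{ij})$, and a permutation $\pi\in S_n$ has cost

$$\mathrm{QAP}(A,B,\pi)=\sum_{i=1}^n\sum_{j=1}^n a_{\pi(i)\pi(j)}\,b_{ij}. \tag{1}$$

**Neighborhoods.** A *neighborhood* $\mathcal N$ specifies a set $\mathcal N_n\subseteq S_n$ for each dimension $n$. To *search* it means to find a cheapest member of $\mathcal N_n$ for given $A$ and $B$. For local search one would like neighborhoods that are exponentially large and can still be searched in polynomial time. Deĭneko and Woeginger [2] describe many such neighborhoods for the Travelling Salesman Problem (TSP). Their main negative result, stated in their Theorems 8, 9 and 10, is that searching becomes NP-hard for the QAP. This is the result that we prove again. We do not discuss their results on the TSP.

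**The idea.** Suppose that $B$ has a single square block of ones, on a set $P$ of positions, and zeros elsewhere. Then (1) depends only on the *set* $\pi(P)$. If the neighborhood can move each of $m$ elements into or out of this set independently of the others, then it can select any vertex set in a graph on $m$ vertices. We choose $A$ so that a maximum independent set is the cheapest selection.

The lower bound on the cost holds for *every* permutation in $S_n$. We therefore never have to exclude unwanted members of a neighborhood. It suffices to exhibit $2^m$ wanted ones.

**Organization of the paper.** Section 2 reviews earlier work and Sect. 3 collects the definitions. Section 4 states the reduction and the main theorem, Sect. 5 treats arbitrary large neighborhoods, and Sect. 6 discusses what remains open. The proofs for Sects. 4 and 5 are given in Appendices A and B, respectively.

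## 2. Some known results on searching large neighborhoods

The only earlier proof of the main theorem that we know is the one in [2]. It runs as follows.

- For TWIN, it reduces from MAX CUT, with a $2\times2$ gadget for each incidence of a vertex and an edge.
- For ASSIGN, it reduces from the unrestricted QAP.
- For PYRAMID and PYRAMID-CV, it reduces from EQUIPARTITION.
- For TWISTED and for JORDAN, it makes two modifications of the MAX CUT instance. Exponentially large diagonal entries serve to rule out unwanted permutations.

As written, the arguments in the last two items use large numbers and do not give strong NP-hardness.

The ingredients of our proof have precedents. Independent exchanges of pairs already appear in [2], in TWIN and in an auxiliary subset of JORDAN. The quadratic 0-1 formulation of the independent set problem is classical (see Boros and Hammer [1]). So is the use of a block of ones to express clique problems as a QAP (see Pardalos, Rendl and Wolkowicz [7]).

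The closest reduction is due to Woods and Punnen [10, Theorem 2.1], for a neighborhood of the *quadratic TSP*. They place a binary quadratic program on edges that can be chosen independently, and they set all other costs to zero. Their problem allows an arbitrary cost for each pair of edges, whereas we need the product form (1) and 0-1 entries.

Section 5 uses the method of Papadimitriou, Schapira and Singer [6] and of Mossel, Papadimitriou, Schapira and Singer [5]. In the setting of mechanism design, they find a shattered set in a large family of outcomes and embed a hard problem into it. Gutin and Yeo [4] used the hypothesis NP ⊄ P/poly to bound the size of polynomially searchable neighborhoods for the asymmetric TSP.

## 3. Basic definitions

We write $\pi=\langle\pi(1),\dots,\pi(n)\rangle$ and say that *city* $\pi(i)$ occupies *position* $i$. The identity permutation is denoted by $\mathrm{id}$. The six neighborhoods of the main theorem are the following.

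- TWIN ($n$ even): the permutations with $\{\pi(2i-1),\pi(2i)\}=\{2i-1,2i\}$ for all $i$.
- ASSIGN: the permutations that fix every odd city.
- PYRAMID: the permutations that increase up to city $n$ and decrease afterwards.
- PYRAMID-CV: the compositions of a member of PYRAMID with a cyclic shift, possibly the trivial one.
- TWISTED: the permutations obtained from $\mathrm{id}$ by reversing a family of intervals, any two of which are disjoint or nested.
- JORDAN: the permutations $\pi$ for which some simple curve in the plane meets the $x$-axis exactly in $(\pi(1),0),\dots,(\pi(n),0)$, in this order.

For JORDAN, our proof applies whether the curve is taken to be open or closed, and whether or not it must cross the axis at these points.

For a graph $G$, let $\alpha(G)$ be the largest size of an independent set, and let $e(Y)$ be the number of edges with both ends in the vertex set $Y$. The problem INDEPENDENT SET asks whether $\alpha(G)\ge k$ for given $G$ and $k$. It is NP-complete [3], and this is the only outside result used for the main theorem.

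Let $D$ be a set of cities and $P$ a set of positions. A set $N\subseteq S_n$ *shatters $D$ through $P$* if every subset of $D$ equals $\pi(P)\cap D$ for some $\pi\in N$.

## 4. Exponential neighborhoods: the explicit families

Given a graph $G$ with vertex set $D\subseteq\{1,\dots,n\}$ and a set $P$ of positions, define symmetric 0-1 matrices by

$$a_{uv}=\begin{cases}1&\text{if } \{u,v\}\text{ is an edge of }G,\text{ or } u=v\notin D,\\ 0&\text{otherwise,}\end{cases}
\qquad
b_{ij}=\begin{cases}1&\text{if } i,j\in P,\\ 0&\text{otherwise.}\end{cases} \tag{2}$$

**Lemma 1.** *If $N\subseteq S_n$ shatters $D$ through $P$, then the matrices (2) satisfy*

$$\min_{\pi\in N}\mathrm{QAP}(A,B,\pi)=|P|-\alpha(G).$$

The main theorem follows by finding a large shattered set in each neighborhood. It contains Theorems 8, 9 and 10 of [2], where the restriction to 0-1 matrices is stated for TWIN only.

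**Theorem 1.** *For each of the neighborhoods* TWIN, ASSIGN, PYRAMID, PYRAMID-CV, TWISTED *and* JORDAN, *minimizing* $\mathrm{QAP}(A,B,\pi)$ *over the neighborhood is NP-hard, even if $A$ and $B$ are symmetric 0-1 matrices.*

The other types of neighborhood in [2] need no new reduction. We recall their definitions in the proof of the following corollary.

**Corollary 1.** *Minimizing* $\mathrm{QAP}(A,B,\pi)$ *for symmetric 0-1 matrices is also NP-hard over*

(i) $\mathrm{MATCHING}_H$ *for a given bipartite graph $H$ with out-degree and extension at most two,* $\mathrm{LINEXT}(\preceq)$ *for a given partial order with Dilworth number two, and* $\mathrm{TREE}(T)$ *for a given permutation tree with at most two permitted orders at each node;*

(ii) *each of* ASSIGN-EO, ASSIGN-MOD3, ASSIGN-2/3 *and* ASSIGN-GUTIN;

(iii) *the even permutations;*

(iv) *the Hamiltonian cycles of a given Halin graph.*

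## 5. Exponential neighborhoods: arbitrary families

Every large set of permutations shatters a large set of cities. We may not know how to find that set efficiently, but it does not depend on the input graph. This gives a general statement under a non-uniform hypothesis. The proof of Theorem 1 does not use it.

**Theorem 2.** *Let $\varepsilon>0$, and let $\mathcal N$ be a neighborhood with $|\mathcal N_n|\ge 2^{n^\varepsilon}$ for all sufficiently large $n$. If $\mathcal N$ can be searched in polynomial time for the QAP with symmetric 0-1 matrices, then* NP ⊆ P/poly.

## 6. Discussion

The hardness results for the QAP in [2] have a common cause: each neighborhood shatters a linear number of cities. Since this property passes to supersets, the rest of the structure of the neighborhood plays no role.

Deĭneko and Woeginger conjecture that, if P ≠ NP, every neighborhood that is polynomially searchable for the QAP has polynomial size. Theorem 2 does not settle this conjecture. It needs the stronger hypothesis NP ⊄ P/poly, and it says nothing about sizes such as $n^{\log n}$.

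## A. Appendix: Proofs for the explicit families

**Proof of Lemma 1.** Let $\pi\in S_n$ and $Y=\pi(P)\cap D$. By (2),

$$\mathrm{QAP}(A,B,\pi)=\sum_{u,v\in\pi(P)}a_{uv}=|P|-|Y|+2e(Y). \tag{3}$$

Deleting one end of each edge inside $Y$ leaves an independent set, so $|Y|-e(Y)\le\alpha(G)$. Hence (3) is at least $|P|-\alpha(G)$. Equality holds when $Y$ is a maximum independent set, and by the shattering assumption some $\pi\in N$ produces such a $Y$. □

**Proof of Theorem 1.** Let $G$ be a graph with $m\ge1$ vertices. Choose a dimension $n$, a permutation $\sigma$ and $m$ disjoint pairs of cities $(u_i,v_i)$ from the following table.

| Neighborhood | $n$ | $\sigma$ | $(u_i,v_i)$ |
|---|---|---|---|
| TWIN, TWISTED | $2m$ | $\mathrm{id}$ | $(2i-1,\,2i)$ |
| PYRAMID, PYRAMID-CV | $2m$ | $\langle1,3,\dots,2m-1,2m,\dots,4,2\rangle$ | $(2i-1,\,2i)$ |
| ASSIGN, JORDAN | $4m+2$ | $\mathrm{id}$ | $(4i-2,\,4i)$ |

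These choices have the following property.

> (∗) If we start from $\sigma$ and exchange the cities $u_i$ and $v_i$ for any set of indices $i$, then the result lies in the neighborhood.

Property (∗) implies the theorem. Put $D=\{u_1,\dots,u_m\}$ and $P=\sigma^{-1}(D)$. For $Y\subseteq D$, exchanging exactly the pairs with $u_i\notin Y$ gives a permutation $\pi$ with $\pi(P)\cap D=Y$. So the neighborhood shatters $D$ through $P$. Identify the vertices of $G$ with $D$ and form the matrices (2), which takes polynomial time. By Lemma 1, the minimum cost is at most $m-k$ if and only if $\alpha(G)\ge k$.

It remains to check (∗).

- For TWIN it is the definition. For TWISTED, the exchanges reverse disjoint intervals of length two.
- For PYRAMID and its superset PYRAMID-CV, the first $m$ entries remain increasing and the last $m$ entries remain decreasing.
- For ASSIGN, only even cities move.
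- For JORDAN, join consecutive cities by semicircles, alternately above and below the axis. Start above, and finish by returning from city $n$ to city $1$. The first four semicircles follow either $1,2,3,4,5$ or $1,4,3,2,5$. Their diameters are
 $$[1,2],[3,4]\text{ above and }[2,3],[4,5]\text{ below,}\qquad\text{or}\qquad [1,4],[2,3]\text{ above and }[3,4],[2,5]\text{ below.}$$
 Each of the next $m-1$ groups of four repeats one of these two patterns, four units further to the right. The last two diameters are $[n-1,n]$ above and $[1,n]$ below. Any two diameters on the same side are disjoint, or one lies in the interior of the other. Hence we obtain a simple closed curve that crosses the axis exactly at the cities, in the required order. For an open curve, delete a small piece of the last semicircle. □

**Proof of Corollary 1.** We may assume $m\ge2$.

(i) In each case one structure represents exactly $\mathrm{TWIN}_{2m}$.

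- $\mathrm{MATCHING}_H$ consists of the perfect matchings of a bipartite graph $H$ between cities and positions. Join both cities $2i-1,2i$ to both positions $2i-1,2i$. Every city then has two admissible positions, and they are consecutive, so the bounds on out-degree and extension hold.
- $\mathrm{LINEXT}(\preceq)$ consists of the linear extensions of $\preceq$. Let $u\prec v$ if and only if $\lceil u/2\rceil<\lceil v/2\rceil$. The largest antichains have two elements.
- $\mathrm{TREE}(T)$ consists of the leaf orders obtained by arranging the sons of each node in a permitted order. Give the root $m$ sons in a fixed order, and give its $i$th son the leaves $2i-1,2i$ in either order.

(ii) Property (∗) holds whenever some $2m$ cities of a permutation in the neighborhood may be rearranged freely among their positions. Starting from $\mathrm{id}$, ASSIGN-EO permits this for the even cities, so we take $n=4m$. ASSIGN-MOD3 and ASSIGN-2/3 permit it for the cities congruent to $1$ modulo $3$, so we take $n=6m$.

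ASSIGN-GUTIN inserts the last $n/2-\sqrt{n/8}$ cities (rounded) arbitrarily into distinct gaps between the others. For $n=8m$ there are between $3m$ and $4m-1$ such cities. Let $\sigma$ place them in the first gaps, where they can be rearranged freely.

(iii) Use the pairs for TWIN, with $n=2m+2$ and $\sigma=\mathrm{id}$. Whenever an odd number of pairs is exchanged, exchange the last two cities as well. This makes the permutation even and leaves $\pi(P)$ unchanged, so Lemma 1 applies as before.

(iv) A Halin graph is a plane tree without nodes of degree two, together with the cycle through its leaves in their planar order. Take $n=4m+3$. The root $4m+2$ has, from left to right, the sons $3,7,\dots,4m-1$ and the two leaves $4m+1,4m+3$. Node $4i-1$ has the leaves $4i-3,4i-2,4i$, in this order. Then $\mathrm{id}$ is a Hamiltonian cycle. For any set of indices $i\le m$, its subpath $4i-3,4i-2,4i-1,4i$ can be replaced by $4i-3,4i-1,4i-2,4i$. So (∗) holds for the pairs $(4i-2,4i-1)$. □

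## B. Appendix: Proof for arbitrary families

We use the lemma of Sauer [8] and Shelah [9] in the following form. Let $\mathcal F$ be a nonempty family of subsets of $\{1,\dots,n\}$. Let $d$ be the largest size of a set $D$ all of whose subsets have the form $F\cap D$ with $F\in\mathcal F$. Then $|\mathcal F|\le\sum_{i=0}^d\binom ni\le(n+1)^d$.

**Proof of Theorem 2.** Let $n$ be large, and let $d$ be the largest size of a set that $\mathcal N_n$ shatters through some set of positions. Put $\ell=\lceil\log_2(n+1)\rceil$. For $1\le t\le\ell$, let $P_t$ be the set of positions whose $t$th binary digit is $1$.

The sets $\pi(P_1),\dots,\pi(P_\ell)$ give the binary digits of the position of every city, and so they determine $\pi$. By the Sauer–Shelah lemma, each of them takes at most $(n+1)^d\le2^{\ell d}$ values as $\pi$ ranges over $\mathcal N_n$. Therefore

$$2^{n^\varepsilon}\le|\mathcal N_n|\le2^{\ell^2d},\qquad\text{and so}\qquad d\ge n^\varepsilon/\ell^2. \tag{4}$$

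Fix an integer $c>1/\varepsilon$ and set $n=m^c$. For all large $m$, (4) gives $d\ge m$. Subsets of shattered sets are shattered, so $\mathcal N_n$ shatters a set $D$ of exactly $m$ cities through some $P$.

The pair $(D,P)$ depends only on $m$ and can be written with $2n$ bits. With this advice, we form the matrices (2) for any graph $G$ on $m$ vertices, search $\mathcal N_n$, and read off $\alpha(G)$ by Lemma 1. The finitely many remaining values of $m$ are handled by enumeration. Thus INDEPENDENT SET lies in P/poly, and NP ⊆ P/poly. □
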